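# Unification in the generic algebra of exponentiation: finite complete sets of guarded unifiers and PSPACE-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unification modulo exponentiation is undecidable once bases and exponents both form Abelian groups. We trace this to the treatment of nonces as free constants, and study instead the sorted *generic algebra*. Its exponents form an algebraically closed field of characteristic zero, in which nonces and hash values are algebraically independent. It has both multiplications, addition of exponents, free function symbols, and variables for products of nonces.

We prove three results about this algebra. Every system of equations and disequations has a finite, computable, complete set of unifiers, provided unifiers may extract roots and carry disequations as guards. Unifiability is PSPACE-complete. Finally, a fixed system is unifiable exactly when it can be solved with non-negligible probability in groups of prime order, with random oracles, polynomially many queries and products of bounded length.

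## 1 Introduction

Protocol analyzers such as Maude-NPA and Tamarin search for attacks by computing complete sets of unifiers. Protocols such as MTI, MQV and the El Gamal and Schnorr signatures multiply group elements, multiply exponents and add exponents. An analyzer therefore needs to solve equations that involve all three operations.

Kapur, Marshall and Narendran [18] isolated the axioms

$$exp(g(X),Y)=g(X\circledast Y),\qquad exp(X*Y,Z)=exp(X,Z)*exp(Y,Z),$$

where $g$ is exponentiation to a fixed base. They proved unification decidable when $*$ and $\circledast$ are free, and undecidable in the theory $\mathcal E_1$ where both are Abelian groups. They asked how much can be added without losing decidability, and named modular addition as a goal. The obstacle persists. The recent extension of Tamarin to all Diffie–Hellman operations [13] avoids unification in the full theory, and its completeness needs a non-cancellation assumption.

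Our starting point is the central step of the undecidability proof in [18]. Write $b^j$ for a power with respect to $\circledast$. The equation

$$exp(x,c)*g(b^j)=^?exp(x,b)*g(c^n)$$

forces $n=j$, because a unifier remains a unifier when the free constant $b$ is replaced by $c$. But let $b,c$ be random exponents in a group of prime order $q$. Then $x=g((c^n-b^j)/(c-b))$ is a solution for *every* $n$, unless $b=c$. So the reduction rests on an event of probability about $1/q$, and $\mathcal E_1$-unification misses solutions that are easy to compute.

We replace the free algebra by a *generic algebra* $\mathcal G$, in which such coincidences do not occur, and prove the following.

1. Every system of equations and disequations over $\mathcal G$ has a finite, computable, complete set of *guarded unifiers* (Theorem 5.1). In general these extract roots of polynomials. For *linear* problems, which include all well-sorted problems in the signature of $\mathcal E_1$, they are substitutions with division, accompanied by disequations.
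2. For a fixed problem, the same unifiers describe the solutions that can be found in groups of large prime order, up to negligible probability (Theorem 6.1). Here free symbols are random oracles, queries are polynomially many, and products have bounded length.
3. Unifiability in $\mathcal G$ is PSPACE-complete (Theorem 7.6).

Sound axioms alone cannot give decidability while exponents are restricted to products (Theorem 8.1).

The closest earlier work is that of Dougherty and Guttman [8, 9], who treat exponents as elements of a field and use Gaussian elimination for a restricted class of protocols. This approach is continued in [13], and rational fractions also serve as normal forms in [6]. Barthe et al. [2] reduce questions about generic groups to polynomial algebra. The work in [10] extends [18] to further subtheories. None of these gives a complete unification algorithm for all the operations.

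Two difficulties arise beyond linear algebra. A variable may stand for a product of unbounded length, and a hash value must not occur in its own argument, even in a coefficient. The second condition acts like an unbounded alternation of quantifiers, for which the general bounds are doubly exponential [12].

Section 2 defines $\mathcal G$. Sections 3–5 give the inference rules, the failure conditions and the algorithm. Section 6 treats groups of prime order, Section 7 complexity, and Section 8 undecidability.

## 2 The Generic Algebra

There are three sorts: group elements $\mathsf{Grp}$, scalars $\mathsf{Scal}$, and a subsort $\mathsf{Prod}$ of $\mathsf{Scal}$ for products. The symbols are:

- $0,1,+,-,\circledast$ on scalars, where $1$ is a product and products are closed under $\circledast$ and an inverse $i$;
- $*$, its inverse and its unit on group elements;
- $g:\mathsf{Scal}\to\mathsf{Grp}$ and $exp:\mathsf{Grp}\times\mathsf{Scal}\to\mathsf{Grp}$;
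- countably many *free symbols*, with scalar or group arguments and values in $\mathsf{Prod}$. Infinitely many of them are nullary, and these are called *names*.

**Definition 2.1.** Let $A^{(0)}$ be the set of names, regarded as indeterminates. Given $A^{(s)}$, let $K^{(s)}$ be an algebraic closure of $\mathbb Q(A^{(s)})$ that contains the preceding fields. Form $A^{(s+1)}$ by adding a new indeterminate $h(\mathbf x)$ for each free symbol $h$ and each tuple $\mathbf x$ over $K^{(s)}$ at which $h$ is still undefined.

The elements of $\bigcup_s A^{(s)}$ are the *atoms*. Put $K=\bigcup_s K^{(s)}$, and let $M\subset K^*$ be the group generated by the atoms.

In $\mathcal G$, the scalars are the field $K$ and the products are $M$. The group elements are the expressions $g(x)$ with $x\in K$, where $g(x)*g(y)=g(x+y)$ and $exp(g(x),y)=g(xy)$.

We identify $g(x)$ with its logarithm $x$. We fix a linear order of the atoms in which earlier stages come first. Then *the arguments of an atom are algebraic over the smaller atoms*.

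The algebra $\mathcal G$ satisfies the axioms of $\mathcal E_1$, read with sorts and with separate units for the two groups. Hence every well-sorted $\mathcal E_1$-unifier gives solutions in $\mathcal G$.

**Definition 2.2.** A *problem* $\Gamma$ is a finite set of well-sorted equations and disequations. It is *unifiable* if it has a solution in $\mathcal G$. It is *linear* if, in every subterm $s\circledast t$ or $exp(s,t)$, one of $s,t$ contains no variable of sort $\mathsf{Scal}$ or $\mathsf{Grp}$ outside the arguments of free symbols. Variables of sort $\mathsf{Prod}$ are not restricted.

The Schnorr verification equation $g(s)=^?R*exp(Y,h(R,m))$ is linear. The El Gamal verification equation contains $exp(R,s)$ with both arguments unknown, and is not linear. Division of scalars can be expressed by an equation and a disequation.

Below, a *polynomial* has integer coefficients, and product variables may occur in it with negative exponents.

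**Definition 2.3.** A *program* is a sequence of instructions of the following kinds, each depending only on variables assigned earlier:

- choose an arbitrary scalar or product, called a *parameter*;
- $u:=$ a monomial in product variables;
- $a:=h(\mathbf x)$;
- $x:=$ any root of a polynomial of positive degree in $x$, whose leading coefficient must be nonzero;
- test a *guard* $p\ne0$.

An *instance* is the assignment produced by a successful run. A run is *generic* if its parameters are distinct names that do not occur in the program.

A *guarded unifier* of $\Gamma$ is a program that has a successful generic run and whose instances all solve $\Gamma$. A set of guarded unifiers is *complete* if every solution of $\Gamma$ is an instance of one of them, restricted to the variables of $\Gamma$.

For example, let $u,v$ be product variables and $b,c$ names. The equation $exp(x,u)*g(b)=^?exp(x,c)*g(v)$ has a complete set with two members:

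$$\{u\mapsto c,\ v\mapsto b\},\qquad \{x\mapsto g((v-b)/(u-c))\}\ \text{ with guard } u\ne c .$$

## 3 Inference Rules

The rules transform a set $\Sigma$ of *constraints* $p=0$ and $p\neq0$, and build a program from back to front. Each rule has finitely many choices.

**Rule (a): arrangement.** Replace group terms by their logarithms. Working from the inside out, replace each occurrence of a term $h(t_1,\dots,t_l)$, names included, by a new product variable $a$. Add a *definition* $a=h(x_1,\dots,x_l)$ with new scalar variables, and add the equations $x_i=t_i$.

Choose a partition of the definitions in which each class uses a single symbol, and identify corresponding variables within each class. Choose an order of the remaining definitions:

$$a_1=h_1(\mathbf x_0),\quad\dots,\quad a_n=h_n(\mathbf x_{n-1}).$$

Whenever $i<j$ and $h_i=h_j$, choose an argument position and add the disequation saying that $\mathbf x_{i-1}$ and $\mathbf x_{j-1}$ differ there. Let $\mathbf x_n$ list the other scalar variables, and $u$ the other product variables.

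We call the result an *arranged system*. These choices correspond to the variable identification and linear ordering of Baader and Schulz [1].

A solution of an arranged system solves $\Gamma$. Conversely, every solution of $\Gamma$ extends to a solution of some arranged system with $a_1<\dots<a_n$. We call such a solution *ordered*.

The next rule uses the classical elimination step for algebraically closed fields.

**Lemma 3.1.** *Given $\Sigma$ and a scalar variable $x$, one can compute finitely many pairs $(\Sigma',\tau)$ of the following form. The set $\Sigma'$ does not mention $x$, and contains the constraints of $\Sigma$ that do not mention $x$. The set $\tau$ consists of disequations and at most one equation, of positive degree in $x$. Over algebraically closed fields of characteristic zero, with product variables nonzero:*

1. *$\Sigma$ is equivalent to the disjunction of the $\Sigma'\wedge\tau$;*
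2. *$\Sigma'$ implies that the equation of $\tau$, if any, has nonzero leading coefficient;*
3. *$\Sigma'$ implies $\exists x\,\tau$.*

*If all constraints of $\Sigma$ have total degree at most one in the scalar variables, so do those of $\Sigma'$ and $\tau$.*

*Proof.* Split into cases according to which coefficients of powers of $x$ vanish, and record each case in $\Sigma'$. Euclid's algorithm with pseudo-division, with such a split after each step, leaves at most one equation $p=0$ that involves $x$.

If there is no such equation, the remaining disequations are nonzero polynomials in $x$ and can be satisfied together. Otherwise let $f$ be their product. Some root of $p$ is not a root of $f$ exactly when the pseudo-remainder of $f^{\deg p}$ by $p$ is nonzero. Choose one of its coefficients and require it to be nonzero.

In the linear case, once an equation $cx+r=0$ with $c\ne0$ is found, replace every other polynomial $c'x+r'$ that mentions $x$ by $cr'-c'r$. As $c,c'$ contain no scalar variables, linearity is preserved. ∎

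**Rule (b): elimination of a scalar $x$.** Choose a pair from Lemma 3.1 and replace $\Sigma$ by $\Sigma'$. Prepend instructions that take $x$ to be a root of the equation of $\tau$, or a parameter if there is no equation, and then test the disequations of $\tau$.

**Rule (c): elimination of products at level $j\ge1$.** This rule applies when the variables of $\Sigma$ are among $\mathbf x_0,\dots,\mathbf x_{j-1}$, $a_1,\dots,a_j$ and $u=(u_1,\dots,u_k)$.

Consider the exponent vectors in $\mathbb Z^{1+k}$ with which $(a_j,u)$ occurs in the monomials of $\Sigma$. Choose a set of differences of these vectors, and let $\Lambda$ be the lattice of integer points in its rational span. Compute some $e\in\mathbb Z^k$ with $(1,e)\perp\Lambda$.

Then $\Lambda=\{(-e\cdot\lambda,\lambda):\lambda\in\Lambda'\}$ for a lattice $\Lambda'$ such that $\mathbb Z^k/\Lambda'$ is torsion-free. Extend a basis of $\Lambda'$ to a basis of $\mathbb Z^k$. Introduce new product variables for the monomials $(u\,a_j^{-e})^\lambda$: variables $v$ for the basis vectors $\lambda$ in $\Lambda'$, and variables $w$ for the others. This is an invertible change of variables

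$$u=a_j^{\,e}\,v^B\,w^C,$$

with integer matrices $B,C$. The monomials in $v$ are exactly the $(a_j,u)^\lambda$ with $\lambda\in\Lambda$.

Write each polynomial of $\Sigma$ as

$$p=\sum_\mu c_\mu\cdot(a_j,w)^\mu, \tag{1}$$

where the $c_\mu$ do not mention $a_j$ or $w$. Replace $p=0$ by all the equations $c_\mu=0$, and replace $p\ne0$ by one chosen disequation $c_\mu\ne0$. Prepend the instructions

$$a_j:=h_j(\mathbf x_{j-1});\quad\text{choose }w;\quad u:=a_j^{\,e}v^Bw^C;\quad\text{test the disequations of the old }\Sigma .$$

Continue with $v$ in the role of $u$.

At level $0$ the rule is the same, with $a_j$ and $e$ omitted. Grouping monomials by a lattice in this way is a familiar device for equations on tori; see [21].

## 4 Failure Conditions

A branch fails in any of these cases.

- **(F1)** Rule (a) puts two occurrences of one name in different classes.
- **(F2)** In rule (c) there is no vector $e$, or a disequation has no coefficient to choose.
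- **(F3)** After level $0$, when the remaining product variables are set to $1$, one of the resulting constraints on integers is false.

We must show that no solution is lost. Fix an ordered solution. For $1\le j\le n$, let $M_{<j}$ be the group generated by the atoms smaller than $a_j$, and put $M_{<0}=\{1\}$. Let $K_{<j}$ be the algebraic closure of $\mathbb Q(M_{<j})$ in $K$. It contains $\mathbf x_0,\dots,\mathbf x_{j-1}$ and $a_1,\dots,a_{j-1}$.

The following lemma takes the place of the occur check.

**Lemma 4.1.** *Elements of $M$ in distinct cosets of $M_{<j}$ are linearly independent over $K_{<j}$.*

*Proof.* Up to factors in $M_{<j}$, they are distinct monomials in the remaining atoms. Those atoms are algebraically independent over $K_{<j}$. ∎

For example, $x*exp(g(b),h(x))=^?g(c)$ has no solution, since the coefficient $b$ of the atom $h(x)$ would have to vanish.

**Lemma 4.2.** *Suppose that the ordered solution, together with values of $u$ in $M$, satisfies $\Sigma$ before rule (c) is applied at level $j$. Then some choice in the rule does not fail and gives values of $v$ in $M_{<j}$ and of $w$ in $M$ that satisfy the new constraints.*

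*Proof.* Choose exactly those differences $\lambda$ for which $(a_j,u)^\lambda\in M_{<j}$. Since $M/M_{<j}$ is torsion-free, this membership then holds for all $\lambda\in\Lambda$. For $j\ge 1$, the exponents of the atom $a_j$ in $u$ form a suitable vector $e$. Whichever $e$ the rule computes, $v$ lies in $M_{<j}$ and $w$ lies in $M$.

Two monomials of $p$ that contribute to different $\mu$ in (1) have a difference outside $\Lambda$. That difference was not chosen, so their values in $(a_j,u)$ lie in different cosets of $M_{<j}$. All $c_\mu$ take values in $K_{<j}$. By Lemma 4.1, $p$ vanishes if and only if every $c_\mu$ does. ∎

## 5 Unification Algorithm

**Algorithm 1** (unification in $\mathcal G$). Explore all choices in the following steps.

1. Apply rule (a) to $\Gamma$, and start with the empty program.
2. For $j=n,\dots,0$, apply rule (b) to each variable of $\mathbf x_j$, and then apply rule (c) at level $j$.
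3. Set the remaining product variables to $1$, and prepend these assignments.
4. Output the program, unless one of (F1)–(F3) has occurred.

**Theorem 5.1.** *Algorithm 1 terminates and returns a finite complete set of guarded unifiers of $\Gamma$ in $\mathcal G$. If $\Gamma$ is linear, every root instruction has degree one, and so is a division.*

*Proof.* The tree of choices has finite depth and finite branching. Both rules (b) and (c) preserve linearity.

*Completeness.* Extend a given solution to an ordered one. Lemmas 3.1 and 4.2 give a branch along which it satisfies every system. Its values form a successful run of the program of that branch.

*Soundness.* Let $\Sigma$ be a system on a successful branch. The instructions prepended after $\Sigma$ was reached form an initial segment of the final program. We claim that every successful run of this segment satisfies $\Sigma$, and argue by induction from the end of the branch.

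The base case holds because (F3) did not occur. For rule (b), use Lemma 3.1(1). For rule (c), the equations follow from (1), and the disequations are tested. The program also executes all the definitions, so its instances solve $\Gamma$.

*A generic run succeeds.* We build the run in the same order. Throughout, all values are algebraic over the atoms used so far, namely the parameters and the $a_i$.

At a step from rule (b) with an equation, Lemma 3.1(3) provides a suitable root. If there is no equation, the disequations are nonzero polynomials in $x$, so a fresh name satisfies them.

Consider a step from rule (c). The disequations that separate $\mathbf x_{j-1}$ from earlier arguments of $h_j$ are left unchanged by all rules at levels $\ge j$. So they already hold, and $a_j$ is an atom not used before. Thus $a_j$ and the fresh names $w$ are algebraically independent over all earlier values. By (1), $c_\mu\ne0$ implies $p\ne0$, and the tests succeed. ∎

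In particular, $\Gamma$ is unifiable exactly when the output is nonempty. A unifiable linear problem has a solution built from names by field operations and free symbols alone.

## 6 Exactness in groups of prime order

For a prime $q$, let $\mathcal G_q$ be the structure with scalars $\mathbb F_q$, products $\mathbb F_q^*$ and a cyclic group of order $q$. The free symbols, names included, are independent uniformly random functions into $\mathbb F_q^*$.

Let $Q,\ell\geq 1$. A *$(Q,\ell)$-solver* makes at most $Q$ queries to these functions and outputs an assignment. It gives each product variable as a product of at most $\ell$ answers and inverses of answers. Its other outputs and its running time are unrestricted.

**Theorem 6.1.** *Let $\Gamma$ have $\nu$ occurrences of free symbols and $k$ product variables, and let $\mathcal U$ be the output of Algorithm 1. There is a constant $C$, depending on $\Gamma$, such that the following hold for primes $q>C$.*

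1. *Every instance in $\mathcal G_q$ of a member of $\mathcal U$ solves $\Gamma$.*
2. *A $(Q,\ell)$-solver outputs a solution that is not such an instance with probability at most $C\ell\,(2Q+2\nu+1)^{\nu+k\ell}/q$.*
3. *If $\mathcal U\ne\emptyset$, there is a $(C,C)$-solver, running in expected time polynomial in $\log q$, that succeeds with probability at least $1/C$ for infinitely many $q$. If $\Gamma$ is also linear, it succeeds with probability at least $1-C/q$ for every $q>C$.*

*Proof.* Parts 1 and 2 of Lemma 3.1 are universal statements, and the algorithm uses finitely many of them. By compactness they hold in all fields of large characteristic. The integer constraints in (F3) also keep their truth values for large $q$. The soundness proof above now gives (1).

For (2), fix the coins of the solver and let it finish by evaluating $\Gamma$ on its output. We may assume that it makes exactly $Q'=Q+\nu$ distinct queries. The answers $r_1,\dots,r_{Q'}$ are independent and uniform, and the $t$-th query depends only on earlier answers.

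A *pattern* consists of:

- an arranged system;
- indices $t_1<\dots<t_n$ of the queries for $a_1,\dots,a_n$;
- for each product variable of $\Gamma$, a monomial of length at most $\ell$ in formal variables $R_1^{\pm1},\dots,R_{Q'}^{\pm1}$.

There are $O((2Q'+1)^{\nu+k\ell})$ patterns, and every solution that the solver outputs conforms to one of them.

Fix a pattern and put $t_0=1$. Make the choices of $\Lambda$ as in Lemma 4.2, using the formal monomials, with $a_j=R_{t_j}$ and with $M_{<j}$ generated by the $R_t$ for $t<t_j$.

In an expression (1) at level $j$, the values of the $c_\mu$ are determined by the answers before query $t_j$. Substitute these answers for their formal variables. We obtain a Laurent polynomial $P$ in the $R_t$ with $t\ge t_j$, in which different $\mu$ give different monomials. So $P$ is the zero polynomial exactly when all $c_\mu$ vanish.

After clearing denominators, $P$ has degree $O(\ell)$. By the Schwartz–Zippel lemma, the probability that $P$ is nonzero but vanishes at the remaining answers is $O(\ell/q)$.

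Sum this bound over all patterns and over the finitely many polynomials in the tree. Outside these events the conclusion of Lemma 4.2 holds, so the completeness proof applies.

For (3), fix a successful generic run that uses $s$ atoms. List its values together with the inverses of its atoms, guards and leading coefficients. The smallest variety over $\overline{\mathbb Q}$ containing this point is irreducible of dimension $s$, and is defined over a number field.

Infinitely many primes $q$ split completely in that field. For these, the reduction of the variety has $(1+o(1))q^s$ points over $\mathbb F_q$, by the Lang–Weil estimate [20]. Each point describes a successful run with distinct queries.

The solver executes the program. It queries fresh names for the parameters and picks each root uniformly among the roots in $\mathbb F_q$, using randomized root finding. It produces each of these runs with probability at least $q^{-s}/\Delta$, where $\Delta$ is the product of the degrees of the root instructions. This gives the first bound.

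In the linear case all values are rational functions of the $s$ atoms. The run succeeds unless a fixed nonzero polynomial in them vanishes, which gives the second bound. ∎

Thus $\Gamma$ is unifiable if and only if some solver with constant $\ell$, and with $Q$ polynomial in $\log q$, has non-negligible success probability.

## 7 PSPACE-completeness of unification in the generic algebra

Repeated pseudo-division can produce doubly exponential degrees, so the upper bound needs a different method. We reduce unification to the following question.

Given integer polynomials of degree at most two in $z_1,\dots,z_N$, with some coordinates *marked*, is there an *admissible* zero? By this we mean a zero $z\in\mathbb C^N$ in which each marked $z_i$ is transcendental over $\mathbb Q(z_1,\dots,z_{i-1})$.

In this section polynomials have no negative exponents, varieties are defined over $\overline{\mathbb Q}$, and $N\ge2$. The degree of a variety is the sum of the degrees of its components. We write $I_d(X)$ for the space of polynomials over $\overline{\mathbb Q}$ of degree at most $d$ that vanish on $X$. We use these known facts.

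- **(K1)** [15] The zero set of polynomials of degree at most $d$ has degree at most $d^N$. Linear sections and closures of linear projections do not increase degree. Every $X$ is the zero set of $I_{\deg X}(X)$.
- **(K2)** [4] If $X$ has pure dimension $r$, then $I_m(X)$ has codimension at most $\deg X\cdot\binom{m+r}{r}$ among the polynomials of degree at most $m$.
- **(K3)** [29] Let $\xi$ be an isolated zero of $c$ polynomials $f_i=\sum_j\delta_{ij}\cdot(x_j-\xi_j)$ in $c$ variables. Then $\det(\delta_{ij})$ is nonzero in the local ring at $\xi$ modulo $(f_1,\dots,f_c)$.
- **(K4)** [19] If $f$ vanishes on the common zeros of polynomials $f_i$ of degree at most $d$, where $d\geq 3$, then a power of $f$ equals $\sum q_if_i$ with all degrees at most $(1+\deg f)\,d^{O(N)}$.
- **(K5)** [26] A derivation of a Noetherian $\mathbb Q$-algebra that preserves an ideal preserves its minimal primes, and hence its radical.

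If $w$ is a generic point of an irreducible variety $W$, the tangent space $T_wW$ consists of the vectors $\partial w$, where $\partial:\overline{\mathbb Q}(w)\to\mathbb C$ is a derivation. A coordinate is transcendental over the earlier ones exactly when some derivation kills the earlier ones but not that coordinate.

### Tangent spaces from equations of low degree

Call $X$ *$d$-defined* if it has pure dimension and its components are components of the zero set of $I_d(X)$. Put $m=N^2d$, and let $J$ be the Jacobian matrix of a basis of $I_m(X)$. Call a component $W$ *regular* if $\ker J(w)=T_wW$ at its generic point $w$.

The next lemma compares two bounds on a Hilbert function, in the manner of Chardin and Philippon [5]. Its first step is the duality argument of Scheja and Storch [24].

**Lemma 7.1.** *If $X$ is $d$-defined, its irregular components have total degree at most $\frac13\deg X$. In particular, an irreducible $d$-defined variety is regular.*

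*Proof.* Let $r=\dim X$, $c=N-r$ and $\delta=\deg X$. Let $\delta'$ be the total degree of the irregular components. We may assume that $X\ne\emptyset$ and $c>0$.

Take general linear coordinates $(t,x)$ with $r$ coordinates $t$, and let $k$ be the algebraic closure of $\overline{\mathbb Q}(t)$. The fibre of $X$ over $t$ consists of $\delta$ points $\xi\in k^c$, each generic in its component. They are isolated zeros of $I_d(X)$, and hence of $c$ general linear combinations $f_1,\dots,f_c$ of its elements. Let $B$ be the product of the local rings of $k[x]/(f_1,\dots,f_c)$ at these points.

*The algebra $B$ is spanned by polynomials of degree at most $cd$.* Write $f_i(x)-f_i(y)=\sum_j\delta_{ij}(x,y)(x_j-y_j)$ with $\deg\delta_{ij}<d$, and put $\beta=\det(\delta_{ij})$. By Cramer's rule, $(x_j-y_j)\beta=0$ in $B\otimes B$. So $\lambda\mapsto(1\otimes\lambda)\beta$ is a $B$-linear map from the dual of $B$ to $B$.

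The minimal submodules of the dual are spanned by the evaluations at the points $\xi$. Their images are nonzero by (K3). The map is therefore injective, and so bijective. Its values have degree at most $cd$, which proves the claim.

*Counting.* For each of the $\delta'$ points $\xi$ on irregular components, $J$ has rank less than $c$ at $\xi$. So there is a nonzero direction in $k^c$ along which all of $I_m(X)$ has derivative zero at $\xi$.

These $\delta'$ directional derivatives and the $\delta$ evaluations are linearly independent functionals on $k[x]$. They kill $I_m(X)$ and factor through $B$. Hence there are $\delta+\delta'$ monomials in $x$, of degree at most $cd$, on which they form an invertible matrix.

Multiply these monomials by all monomials in $t$ of degree at most $m-cd$. The products are linearly independent over $\overline{\mathbb Q}$ modulo $I_m(X)$, as one sees by applying the functionals. By (K2),

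$$\frac{\delta+\delta'}{\delta}\le\frac{\binom{m+r}{r}}{\binom{m-cd+r}{r}}\le\Big(1-\frac{cd}{m}\Big)^{-r}\le\Big(1-\frac{rc}{N^2}\Big)^{-1}\le\frac43 .\qquad∎$$

### Admissible zeros

From now on, *exponential* means at most $2^{\mathrm{poly}}$ in the size of the original input. A *stage* is a parallel batch of exponentially many computations of determinants, ranks, kernels or univariate gcds over $\mathbb Q$, each of exponential dimension.

These operations are in uniform NC [3, 22]. So a stage needs space polylogarithmic in the length of its input, and it multiplies bit lengths by at most an exponential factor. After polynomially many stages all data still have exponential length. By recomputing bits on demand, such a sequence of stages runs in polynomial space.

**Lemma 7.2.** *Let $V$ be the zero set of exponentially many integer polynomials of degree at most $D$, where $D\ge3$ is exponential. Suppose $\dim V\le r$, and let $X$ be the union of its $r$-dimensional components. A rational basis of $I_D(X)$ can be computed in polynomially many stages.*

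*Proof.* Put $\Delta=D^N$. A *slice* is the subset of $V$ obtained by fixing $r$ coordinates $z_T$ to integer values.

If a slice is finite, each coordinate satisfies on it a nonzero rational polynomial of degree at most $\Delta$. By (K4), linear algebra finds nonzero polynomials $\varphi_i(z_i)$ in the ideal generated by the equations of the slice. If the slice is infinite, this search fails for some $i$.

Make the $\varphi_i$ squarefree. Then $\mathbb Q[z]/(\varphi_1,\dots,\varphi_N)$ is a product of fields, of exponential dimension, and all its ideals are radical. So vanishing on a finite slice is a computable linear condition.

Let $B=\Delta(D+2)+1$. For $s\in\mathbb Z^N$, let $I^s$ be the space of polynomials of degree at most $D$ that vanish on all finite slices with $z_i\in\{s_i+1,\dots,s_i+B\}$ for $i\in T$.

*Always $I^s\subseteq I_D(X)$.* Suppose $f$ does not vanish on a component $W$ of $X$. Choose $r$ coordinates $z_T$ that are algebraically independent on $W$. If $r=0$ there is nothing to prove. Otherwise take $i\in T$.

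Giving generic values to the other coordinates in $T$ yields an irreducible curve in $W$, of degree at most $\Delta$, on which $z_i$ is nonconstant and $f\not\equiv0$. The curve has at most $\Delta$ places at infinity and at most $\Delta D$ zeros of $f$. So $z_i$ takes all but $\Delta(D+1)$ values at points where $f\ne0$. At most $\Delta$ further values are constant values of $z_i$ on components of $V$.

Some allowed value of $z_i$ avoids both sets. The resulting section of $V$ has dimension $r-1$, degree at most $\Delta$, and an $(r-1)$-dimensional component on which $f\not\equiv0$. By induction there is a finite slice on which $f$ does not vanish.

*Equality holds for some $s\in\{0,\dots,(2B)^N\Delta\}^N$.* For each $T$, the components of dimension less than $r$ project into a hypersurface $\psi_T(z_T)=0$ of degree at most $\Delta$. The product of the $\psi_T(s_T+\alpha)$, over all $T$ and all $\alpha\in\{1,\dots,B\}^T$, is a nonzero polynomial in $s$ of degree at most $(2B)^N\Delta$. At a point $s$ where it is nonzero, all the slices lie in $X$.

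Thus $I_D(X)$ is the sum of these exponentially many spaces $I^s$. ∎

The lemma also applies to the closure of a set $V\setminus\{f=0\}$ of dimension at most $r$. Add a variable $y$ and the equation $yf=1$, and afterwards keep the polynomials that do not involve $y$.

The next proof adjoins Jacobian minors, as in deflation methods [14]. Lemma 7.1 lets us raise the degree only once for each dimension.

**Lemma 7.3.** *The existence of an admissible zero can be decided in polynomial space.*

*Proof.* We give a nondeterministic procedure. It maintains a set $F$ of polynomials, initially the input, and a polynomial $f$, initially $1$. Let $U$ be the set of zeros of $F$ at which $f\ne0$. Put $d_r=2N^{3(N-r)}$ and $L_r=\lceil N\log_2 d_r\rceil+1$.

There are phases $r=N,\dots,0$. Phase $r$ repeats the following steps.

1. Let $X$ be the union of the $r$-dimensional components of $\overline U$.
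2. Optionally, multiply $f$ by a guessed member of a basis of $I_{d_r^N}(X)$ and leave the phase. Leaving phase $0$ rejects.
3. If $L_r$ rounds have been completed in this phase, accept if $X\ne\emptyset$ and reject otherwise.
4. Perform a *round*. Add a basis of $I_{N^2d_r}(X)$ to $F$. Let $J$ be the Jacobian matrix of this basis, and let $J_i$ consist of its columns $i,\dots,N$. Guess ranks $\rho_1,\dots,\rho_N$, with $\rho_{N+1}=0$, such that $\rho_i=\rho_{i+1}$ for each marked $i$. For every $i$, add all $(\rho_i+1)$-minors of $J_i$ to $F$, and multiply $f$ by one guessed $\rho_i$-minor of $J_i$. The empty minor is $1$.

At the start of phase $r$ we have $\dim U\le r$, and $F$ has degree at most $d_r$. Indeed, step 2 removes $X$ from $U$, and phase $r$ adds only equations of degree at most $N^3d_r=d_{r-1}$.

Every $X$ in phase $r$ is a union of components of the zero set of $F$ *as it was at the start of the phase*. So $X$ is $d_r$-defined and $\deg X\le d_r^N$.

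Suppose the procedure accepts in phase $r$. Then $\deg X$ cannot have dropped by a factor of three in each of the $L_r$ rounds. By Lemma 7.1, some regular component $W$ survived a round. Its generic point $w$ is a zero of the input and satisfies $\operatorname{rank}J_i(w)=\rho_i$ for all $i$.

For marked $i$, column $i$ of $J(w)$ therefore lies in the span of the later columns. So $\ker J(w)=T_wW$ contains a vector whose first nonzero entry is in position $i$. Hence $w$ is admissible.

Conversely, let $z$ be an admissible zero. We make guesses that keep $z\in U$. If $z\notin X$, leave the phase using a polynomial that is nonzero at $z$, which exists by (K1).

If $z\in X$, guess the ranks at $z$ and minors that are nonzero at $z$. These ranks are allowed. For marked $i$, take a derivation $\partial$ that kills $z_1,\dots,z_{i-1}$ but not $z_i$. Then $J(z)\,\partial z=0$, so $\rho_i=\rho_{i+1}$. In phase $0$ we always have $z\in X$, so this computation accepts.

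There are polynomially many rounds and guessed bits. All degrees, and the number of polynomials, are exponential. By Lemma 7.2 the computation consists of polynomially many stages. Trying all guesses takes polynomial space. ∎

### Bounding the products

Take an arranged system. Add scalar variables to $\mathbf x_n$ for subterms, for the inverses of all product variables, and for the inverses of quantities required to be nonzero. The constraints become polynomial equations of degree at most two, of total size polynomial in that of $\Gamma$.

The first step of the next proof is the stabilization argument used in zero estimates [23].

**Lemma 7.4.** *If this system has an ordered solution, there are integer matrices $E_1,E_2$ of polynomial size, and a tuple $b$ of at most $|u|$ new nonzero variables, with the following property. The constraints, together with $u=a^{E_1}b^{E_2}$, have an admissible zero for the order*

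$$b,\ \mathbf x_0,\ a_1,\ \mathbf x_1,\ \dots,\ a_n,\ \mathbf x_n,\ u,$$

*with $b$ and $a$ marked. Conversely, such a zero, for any integer matrices, yields a solution in $\mathcal G$.*

*Proof.* For the converse, embed the field generated by the zero into $K$, one coordinate at a time. Send $a_j$ to $h_j$ applied to the image of $\mathbf x_{j-1}$. Send every other transcendental coordinate to a fresh name, and every algebraic coordinate to a root of the image of its minimal polynomial.

By the disequations of rule (a), the image of $a_j$ is an atom not used before. It is therefore transcendental over the earlier images, so the embedding is well defined. The image of $u$ lies in $M$.

Now let $z$ be an ordered solution, and embed $K$ in $\mathbb C$. Let $N$ be the number of variables, and put $k=|u|$ and $p=(a,u)$. If $k=0$, then $z$ itself is admissible. So assume $k\ge1$.

*Step 1: a variety of exponential degree through $z$.* Let $Y$ be the smallest variety over $\overline{\mathbb Q}$ containing $z$. For $d=2N^{3i}$ with $0\le i\le N+1$, consider the largest dimension of a component containing $Y$ of the zero set of $I_d(Y)$. These dimensions do not increase. So they agree for some consecutive pair $d$ and $N^3d$.

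A largest such component $W$ for $N^3d$ is then also a component for $d$. Consequently $W$ is irreducible and $d$-defined, it satisfies the constraints, and

$$I_{N^3d}(W)=I_{N^3d}(Y),\qquad \deg W\le\Delta:=d^N. \tag{2}$$

Let $w$ be a generic point of $W$, let $\mathcal O$ be the local ring of $W$ along $Y$, and let $J$ be the Jacobian matrix of a basis of $I_{N^2d}(W)$. By Lemma 7.1, $\ker J(w)=T_wW$.

*Step 2: derivations.* For $0\le j\le n$, let $P_j$ be the ideal of polynomials in $\mathbf x_0,\dots,\mathbf x_{j-1},p$ that vanish on $W$. For $e\in\mathbb Q^{n+k}$ put $\theta_e=\sum_ie_ip_i\,\partial/\partial p_i$, and let

$$L_j=\{e:\theta_eP_j\subseteq P_j\}.$$

These are vector spaces, and $L_j\subseteq L_0$. Consider the linear system in $\eta$

$$J\eta=0,\qquad \eta_x=0\ \text{ for $x$ in }\mathbf x_0,\dots,\mathbf x_{j-1},\qquad \eta_{p_i}=e_ip_i . \tag{3}$$

Derivations extend to larger fields in characteristic zero. So $e\in L_j$ exactly when (3) is solvable at $w$.

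Substitute the prescribed entries of $\eta$. All minors of the coefficient matrix and of the augmented matrix then have degree at most $N^3d$. By (2), each of these matrices has the same rank at $z$ as at $w$. This has two consequences.

- If (3) is solvable at $z$, then $e\in L_j$.
- If $e\in L_j$, Cramer's rule gives a solution of (3) whose denominator is nonzero at $z$. This solution is a derivation of $\mathcal O$.

For an atom $\alpha$, let $e(\alpha)$ list the exponents of $\alpha$ in the coordinates $p$ of $z$. Applying the derivation $\alpha\,\partial/\partial\alpha$ of $K$ to $z$ solves (3) at $z$ for $j=0$ and $e=e(\alpha)$. For $\alpha=a_j$ this derivation also kills $\mathbf x_0,\dots,\mathbf x_{j-1}$.

Hence $e(\alpha)\in L_0$ for all $\alpha$, and $e(a_j)\in L_j$. The first $n$ entries of $e(a_j)$ form the $j$-th unit vector.

*Step 3: small equations for $L_j$.* By (K1), $P_j$ is the radical of the ideal generated by its part of degree at most $\Delta$. By (K5), $\theta_e$ preserves $P_j$ exactly when it preserves this finite-dimensional part.

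Monomials are eigenvectors of $\theta_e$. So $\theta_e$ preserves a subspace exactly when every member of its reduced echelon basis is an eigenvector. This says that $e\cdot(\mu-\mu')=0$ whenever $\mu,\mu'$ are exponent vectors of $p$ in the same basis member. Thus $L_j$ is defined by at most $n+k$ integer linear equations, with coefficients of absolute value at most $\Delta$.

By the size bounds for Hermite normal forms [25, Chapter 5], we can choose the following with polynomial bit length:

- for $1\le j\le n$, an integer vector $\varepsilon_j\in L_j$ whose first $n$ entries form the $j$-th unit vector;
- a unimodular $k\times k$ matrix $(E_2\mid E_3)$, where the columns of $E_2$ are a basis of $\{f\in\mathbb Z^k:(0,f)\in L_0\}$.

Let the columns of $E_1$ be the last $k$ entries of the $\varepsilon_j$.

*Step 4: the admissible zero.* Introduce monomial coordinates $(a,b,c)$ by $u=a^{E_1}b^{E_2}c^{E_3}$. In these coordinates $\theta_{\varepsilon_j}=a_j\,\partial/\partial a_j$, and the columns of $E_2$ give the operators $b_l\,\partial/\partial b_l$. The corresponding vectors span $L_0$.

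So $\theta_e$ kills $c$ for every $e\in L_0$. Taking $e=e(\alpha)$ shows that no atom occurs in the value of $c$ at $z$. That is, $c=1$ at $z$.

The elements $c_i-1$ therefore generate a proper ideal of $\mathcal O$. Take a minimal prime over it, and let $z'$ be a generic point of the corresponding subvariety of $W$. Then $z'$ satisfies the constraints and $u=a^{E_1}b^{E_2}$.

By Step 2, the operators above extend to derivations of $\mathcal O$. These kill $c$, so by (K5) they induce derivations of $\overline{\mathbb Q}(z')$. The derivation for $a_j$ kills $b$, the other $a_i$, and $\mathbf x_0,\dots,\mathbf x_{j-1}$, but not $a_j$. The derivation for $b_l$ kills the other coordinates of $b$, but not $b_l$. Hence $z'$ is admissible. ∎

### The lower bound

We use Shen's version [28] of Shamir's protocol [27], with challenges computed by a free symbol as in [11]. That protocol multiplies two values sent by the prover. We avoid this product by making its claims homogeneous.

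**Lemma 7.5.** *Unifiability is PSPACE-hard for linear systems of equations that use only group variables, the symbols of $\mathcal E_1$, and one binary free symbol $h$.*

*Proof.* Take a closed prenex Boolean formula in $x_1,\dots,x_n$ whose matrix is a 3-CNF with $c\geq1$ clauses. Arithmetize the matrix as the product of its clause polynomials. Use the operators

$$\mathsf Nf=1-f,\qquad \mathsf A_if=f|_{x_i=0}\cdot f|_{x_i=1},\qquad \mathsf L_if=(1-x_i)f|_{x_i=0}+x_if|_{x_i=1}.$$

Process the quantifiers from the inside out. For each one, apply $\mathsf L_1,\dots,\mathsf L_n$, and then $\mathsf A_i$ for $\forall x_i$ or $\mathsf N\mathsf A_i\mathsf N$ for $\exists x_i$.

This gives polynomials $f_T,\dots,f_0$, each obtained from the one before by a single operator. Here $f_T$ is the arithmetized matrix, $f_0\in\{0,1\}$ is the truth value, and all degrees in each variable are at most $3c$.

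We write group terms additively, with $\rho y$ for $exp(y,\rho)$. Step $t$ has group variables $v_t,y_t$ and a vector $r$ of $n$ product terms. Its *claim* is $v_t=f_t(r)\,y_t$.

Start with $v_0=y_0=g(1)$, with $r=(1,\dots,1)$, and with challenge $\rho=1$. If $f_{t-1}=\mathsf Nf_t$, impose $y_t=y_{t-1}$ and $v_t=y_{t-1}-v_{t-1}$. The two claims are then equivalent.

Otherwise the operator is $\mathsf A_i$ or $\mathsf L_i$. Take new group variables $y',s_0,\dots,s_{3c+1}$ and put $S(Z)=\sum_l Z^ls_l$. Replace $\rho$ by $h(\dots h(h(\rho,y'),s_0)\dots,s_{3c+1})$. Impose

$$\begin{aligned}
&\text{for }\mathsf A_i: && S(0)=y',\qquad S(1)=v_{t-1};\\
&\text{for }\mathsf L_i: && y'=y_{t-1},\qquad (1-r_i)S(0)+r_iS(1)=v_{t-1};\\
&\text{for both:} && v_t=S(\rho),\qquad y_t=(1-\rho)y_{t-1}+\rho y'.
\end{aligned}$$

Then replace $r_i$ by $\rho$. At the end impose claim $T$, multiplying by one clause polynomial at a time. The whole system has polynomial size.

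Consider the identity

$$S(Z)=f_t(r[i:=Z])\,\big((1-Z)y_{t-1}+Zy'\big). \tag{4}$$

Suppose claim $t-1$ holds. Define $S$ by (4), taking $y'=f_t(r[i:=0])\,y_{t-1}$ for $\mathsf A_i$ and $y'=y_{t-1}$ for $\mathsf L_i$. Then the new equations and claim $t$ hold. So a true formula gives a solution.

Conversely, suppose a solution satisfies claim $t$. Then (4) holds at $Z=\rho$. All coefficients in (4) are algebraic over atoms smaller than $\rho$, so (4) is an identity. Evaluating it at $0$ and $1$ gives claim $t-1$. By induction claim $0$ holds, and $f_0=1$. ∎

**Theorem 7.6.** *Unifiability in $\mathcal G$ is PSPACE-complete. This holds both for arbitrary problems and for linear problems.*

*Proof.* Hardness is Lemma 7.5. For membership, guess an arranged system and the matrices of Lemma 7.4. Express $u=a^{E_1}b^{E_2}$ by quadratic equations, using inverses and repeated squaring, and put the auxiliary variables last and unmarked. Then apply Lemma 7.3. ∎

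## 8 Undecidability of unification with free constants

The reduction of [18] is unaffected by further sound axioms. The following proof is that reduction, with its uses of normal forms replaced by evaluation in finite groups.

**Theorem 8.1.** *Let $E$ be a sorted equational theory that contains the two Abelian group theories and the two axioms of Section 1, with exponents of sort $\mathsf{Prod}$. Suppose that $\circledast,i,1$ are its only symbols with values in $\mathsf{Prod}$. Suppose also that, for infinitely many primes $q$, it has a model that expands a group of order $q$ with exponents $\mathbb F_q^*$. Then $E$-unification with two free constants $b,c$ of sort $\mathsf{Prod}$ is undecidable.*

*Proof.* For product terms $s,t,s',t'$, let $D(s,t;s',t')$ be the equation

$$exp(x,s)*g(t')=^?exp(x,t)*g(s'),$$

with a new variable $x$. It is solvable if $s'/t'=(s/t)^n$ for an integer $n$. For $n\ge0$, take for $x$ the product of the $g(t's^jt^{-j-1})$ with $0\le j<n$. For $n<0$, exchange $s'$ and $t'$ and invert the result.

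In the other direction, we may assume that a unifier assigns monomials in $b,c$ to the product variables. If it solves $D(s,t;s',t')$, then $s=t$ implies $s'=t'$ for all $b,c\in\mathbb F_q^*$, for infinitely many $q$.

Hence $D(b,1;u,1)$, $D(c,1;u',1)$ and $D(b,c;u,u')$ together say exactly that $(u,u')=(b^j,c^j)$ for some integer $j$. Represent $j$ by this pair. Addition is expressed by $\circledast$, and $D(b,c^k;b^j,c^l)$ is solvable exactly when $l=jk$. So Hilbert's tenth problem reduces to $E$-unification. ∎

## 9 Extensions and Limitations

A bilinear pairing multiplies logarithms. It can therefore be added to $\mathcal G$, with a second group sort, and Algorithm 1 and the PSPACE bound apply as before.

The algebraic closure cannot be dropped for nonlinear problems. With rational functions as scalars, unification contains the Diophantine problem for a rational function field over a formally real field, which is undecidable [7].

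| Ref. | Setting | Result |
|---|---|---|
| [16] | Abelian group of bases, distributive exponentiation, no product of exponents | Decidable |
| [17] | Abelian groups of bases and exponents, with iterated exponentiation | Undecidable |
| [18] | The two partial axioms, free multiplications | Decidable |
| [18] | The two partial axioms, two Abelian groups | Undecidable |
| [13] | All Diffie–Hellman operations | Semi-decision procedure for protocol properties, complete under non-cancellation |
| Here | All operations and free symbols, in $\mathcal G$ | Finite complete sets of guarded unifiers; PSPACE-complete |

*Table 1: Equation solving with exponentiation.*

Our results concern solvability in $\mathcal G$, which has more solutions than the free algebra of $\mathcal E_1$. Theorem 6.1 justifies this choice for groups of prime order with ideal hash functions and products of bounded length. It says nothing about groups of composite order.

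The polynomial space bound is for the decision problem. We have not bounded the size of a complete set of unifiers.

Finally, unification does not model secrecy, and the solver of Section 6 may query every name. Combining Algorithm 1 with intruder deduction in a protocol analyzer remains to be done.
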